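\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,total={165mm,247mm},left=25mm,top=20mm]{geometry}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\nei}{\mathrm{ne}}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Efficient structure recovery for Markov random fields of bounded order:
an information gap replaces positivity and bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the graph of a discrete Markov random field that may have hard
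constraints and arbitrarily strong interactions. In place of positivity, we assume that the
endpoints of every edge have conditional mutual information at least $\alpha$ given the other
observed nodes. For binary pairwise fields on $m$ nodes with degrees at most $d$, we prove that
a forward--backward search, given $d$ and $\alpha$, recovers the graph from
$n=O(d^2\alpha^{-4}\log m)$ independent observations, up to powers of $\log(1/\alpha)$, in time
$m^2n^{O(1)}$. The strength of the interactions does not appear, and a polynomial dependence on
$d$ and $1/\alpha$ is unavoidable. The result extends to Potts models and to systems of pairwise
hard constraints, with a polynomial factor in the alphabet size. For arbitrary interactions of
order $r$ we obtain time $m^rn^{O(1)}$ and a sample size logarithmic in $m$ and polynomial in
$1/\alpha$, with a constant that grows superexponentially with $d$. On countable graphs of
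bounded degree and order, with a uniform gap, the observed set of nodes may grow as $e^{o(n)}$.
\end{abstract}

\section{Introduction}

A Markov random field describes the conditional dependencies among many variables by a graph
\cite{lauritzen}, and a central statistical problem is to recover this graph from a sample. With
$m$ nodes of degree at most $d$, one can examine all candidate neighborhoods. Under
non-degeneracy conditions this takes $O(\log m)$ observations, but time $m^{\Theta(d)}$
\cite{bms}. Bresler \cite{bresler} showed that nearly quadratic time suffices for Ising models of
bounded degree and bounded couplings. Better sample sizes, larger alphabets and higher-order
interactions were treated in \cite{vmlc,km,hkm,wsd}.

The guarantees for these efficient methods are at least exponential in the \emph{width}, the
total strength of the interactions at a node. They are therefore void when some configurations
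are forbidden. The exponential cannot be removed in the worst case \cite{sw}, because strong
interactions can freeze the variables and hide an edge. But strong interactions need not hide
anything: there are fields of infinite width in which every edge is plainly visible.

Efficient methods beyond bounded width are known for particular families. These include random
spin glasses \cite{gm,ck}, the hard-core model and strongly repelling Ising models \cite{bgs},
and proper colorings with more than $d$ colors, permissive systems and systems satisfying
Dobrushin's condition \cite{bcsv}. The last paper also shows that identifiability alone can
leave the sample size exponential in $m$, so some quantitative hypothesis is needed. The
corresponding question for Gaussian fields, efficient recovery without a bound on the condition
number, is studied in \cite{mvl,kkmm}.

Leonardi and Carvalho \cite{lc} proposed a general framework for fields with zeros. They replace
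positivity by the \emph{Markov intersection property}, which makes the graph well defined, and
they measure the visibility of the edges by a Kullback--Leibler gap $\alpha$. Their penalized
pseudo-likelihood estimator is consistent when $o(\log n)$ nodes are observed in a sample of size
$n$, the gap is bounded below, and so are the non-zero conditional probabilities. It is computed
by a search over all subsets of the observed nodes.

In this work we show that, for interactions of bounded order, their gap is also enough for
efficient recovery in high dimension. Our main result, Theorem~\ref{main}, covers every binary
field that factorizes over the edges of its graph, possibly with zeros, and every limit of such
factorizations. It recovers a neighborhood from about $d^2\alpha^{-4}\log m$ observations, in
time linear in $m$ and polynomial in the sample size. It also covers Potts models with arbitrary
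couplings and systems of unknown pairwise hard constraints. Any estimator needs of order
$(d/\log d+1/\alpha)\log m$ observations when $d\le\sqrt m$. Thus, for binary pairwise fields,
asking for polynomial time costs at most a polynomial factor in $d/\alpha$. To our knowledge, no
polynomial-time method with a guarantee of this kind was known, even for strictly positive Ising
models. Theorem~\ref{general} treats all alphabets and all interactions of a fixed order, with a
worse dependence on $d$.

The estimator is a forward--backward search. Such searches were analysed for Markov random
fields in \cite{jjr} under restricted strong convexity, and our accounting of one forward step
follows \cite{ssz}. There the number of steps grows with the norm of the parameter, which here
may be infinite. The new point is a bound free of scale. For a suitably modified
pseudo-likelihood, the strongest edge not yet found produces a directional derivative
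proportional to its own strength, and the edges already found cost nothing. The unknown
strength then cancels.

Section~\ref{sec:def} defines the model and gives examples. Section~\ref{sec:est} presents the
estimator and states the results. All proofs are in the Appendix.

\section{Discrete Markov random fields with hard constraints}\label{sec:def}

Let $V$ be finite or countable, let $A$ be an alphabet with $q\ge2$ symbols, and let
$\{X_v\colon v\in V\}$ have law $\P$ on $A^V$. Logarithms are natural. A finite set
$W\not\ni v$ is a \emph{Markov neighborhood} of $v$ if, given $X_W$, the variable $X_v$ is
independent of every finite family of the other variables. As in \cite{lc}, we assume that such
sets exist and that the intersection of two of them is again one. Then $v$ has a smallest Markov
neighborhood $\nei(v)$, and the graph $G$ joins $v$ to the nodes of $\nei(v)$. Statements about
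a single node use this assumption only at that node.

We observe a finite set $V_n\subset V$ of $m\ge2$ nodes. A node $v\in V_n$ is \emph{interior} if
$\nei(v)\subset V_n$. Its \emph{information gap} is
\begin{equation}\label{gap}
\alpha_n(v)\;=\;\min_{u\in\nei(v)} I\bigl(X_v;X_u\,\big|\,X_{V_n\setminus\{u,v\}}\bigr),
\end{equation}
where $I$ denotes conditional mutual information and an empty minimum is $+\infty$. This is the
quantity $\alpha_n(v)$ of \cite{lc}. Indeed, the latter is the minimum of the entropy difference
$H(X_v|X_W)-H(X_v|X_{\nei(v)})$ over the sets $W\subset V_n\setminus\{v\}$ not containing
$\nei(v)$, and this difference decreases with $W$. The gap is positive, since otherwise some
$V_n\setminus\{u,v\}$ would be a Markov neighborhood that omits $u\in\nei(v)$.

Fix $v$ and an integer $r\ge2$. For a finite set $W\not\ni v$, let $\cH_r(W)$ be the linear space
of functions
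\begin{equation}\label{scores}
h(x,a)=\sum_{T\subset W,\ |T|\le r-1}\theta_T(x_T,a),\qquad a\in A,
\end{equation}
and put $p_h(a|x)=e^{h(x,a)}/\sum_{a'}e^{h(x,a')}$. We write $\theta_u$ for $\theta_{\{u\}}$.
The \emph{contrasts} of a function $\theta\colon A\times A\to\R$ are the numbers
\[
\theta(b,a)+\theta(b',a')-\theta(b,a')-\theta(b',a).
\]
For $\kappa\ge1$, we call $\theta$ \emph{$\kappa$-regular} if $\|\theta\|_\infty\le\kappa$, or if
all its non-zero contrasts have absolute value at least $\|\theta\|_\infty/\kappa$. The second
alternative places no bound on the size of $\theta$. In particular, every real multiple of a
$\{0,1\}$-valued function is $1$-regular.

\begin{definition}\label{def:order}
The node $v$ has \emph{order $r$} if there are $h_1,h_2,\ldots\in\cH_r(\nei(v))$ such that
\[
p_{h_j}(a|x)\;\longrightarrow\;\P(X_v=a\,|\,X_{\nei(v)}=x)
\]
for all $a$ and all $x$ of positive probability. It is \emph{$\kappa$-regular} if this holds
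with $r=2$ and with all the terms $\theta_u$ of all the $h_j$ being $\kappa$-regular.
\end{definition}

\begin{example}\label{ex:models}
Let $V$ be finite. If $\P$ is a product of non-negative factors on cliques of $G$ with at most
$r$ nodes, or a limit of such products, then every node has order $r$: replace each zero by
$e^{-t}$ and let $t\to\infty$. For $r=2$ we call the field \emph{pairwise}. All nodes are
$1$-regular in the following cases, with arbitrary single-node factors.
\begin{itemize}
\item[(a)] Every pairwise field on $A=\{0,1\}$. Here $\theta_u(b,a)=t_uab+f_1(a)+f_2(b)$, where
$f_1$ can be moved into $\theta_\emptyset$ and $f_2$ does not affect $p_h$.
\item[(b)] Potts models, $\theta_u(b,a)=t_u\mathbf 1\{a=b\}$, with couplings of any sign and size.
\item[(c)] Systems in which each edge of $G$ forbids its own unknown set $R_u$ of pairs of
symbols. Take $\theta_u=-t\mathbf 1_{R_u}$ and $t\to\infty$.
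\end{itemize}
\end{example}

The next example has a constant gap, arbitrary degree and infinite width.

\begin{example}\label{ex:clique}
Let $V=V_n$, let $K\subset V$ have $2s$ nodes, and let $\P$ be uniform on the binary
configurations with $\sum_{v\in K}x_v=s$. This is the limit of the Ising models proportional to
$\exp\{-t(\sum_{v\in K}x_v-s)^2\}$. For distinct $u,v\in K$, the other variables determine
$X_u+X_v$. This sum equals $1$ with probability at least $1/2$, and then $X_v=1-X_u$ is uniform.
So $G$ is the clique on $K$, and every gap is at least $\frac12\log2>\frac13$.
\end{example}

One might try to approximate a node with a large gap by a model of moderate width. This can
fail by an exponential factor.

\begin{example}\label{ex:list}
Let $(X_1,\dots,X_d)$ be uniform on the binary vectors with at most three ones. Let $X_v$ be the
parity of the largest $i$ with $X_i=1$, and $X_v=0$ if there is none. Then $v$ is $1$-regular:
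take log-odds $t(\sum_i(-1)^{i+1}3^ix_i-1)$ with $t\to\infty$. Changing $x_i$ changes $X_v$ when
the only other one is at $i-1$ (when there is no other one, if $i=1$). So the gap is at least a
constant times $d^{-3}$.

Now suppose that log-odds $w_0+\sum_iw_ix_i$ give probability at least $2/3$ to the right symbol
at every point of the support. Then $w_0+w_i\ge\log2$ for odd $i$, and for odd $i\ge5$,
\[
w_0+w_i\;>\;-w_{i-1}-w_{i-3}\;>\;(w_0+w_{i-2})+(w_0+w_{i-4}).
\]
Hence the coefficients grow exponentially with $d$.
\end{example}

\section{Estimation and model selection}\label{sec:est}

We observe $n$ independent copies of $X_{V_n}$. Before defining the estimator, we record what
any method must pay.

\begin{proposition}\label{lower}
Let $V=V_n$, $m\ge16$, $2\le d\le\sqrt m$ and $0<\alpha\le1/3$. Suppose that an estimator
recovers $G$ with probability at least $1/2$ for every binary pairwise field with degrees at
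most $d$ and gaps at least $\alpha$. Then, for an absolute constant $c>0$,
\[
n\;\ge\;c\Bigl(\frac1\alpha+\frac d{\log d}\Bigr)\log m .
\]
\end{proposition}

Fix $v\in V_n$. In the $i$-th observation, denote by $y^{(i)}$ the symbol at $v$ and by
$x^{(i)}$ the configuration on $V_n\setminus\{v\}$. Given $\alpha\in(0,1]$, put
\begin{equation}\label{constants}
\Lambda=\log\frac{eq}\alpha,\qquad \beta=\frac\alpha{16\Lambda},\qquad
\mu=\min\Bigl\{j\in\{1,2,\dots\}\colon e^j\ge\frac{96qj}\beta\Bigr\},\qquad M=e^\mu .
\end{equation}
Then $\mu\ge\max\{2,\log q\}$, $\mu=O(\Lambda)$ and $M=O(q\Lambda/\beta)$. Define
\[
\psi(z)=\min\{Me^z,\;1+e^z,\;M\},\qquad \varphi(z)=\int_{-\infty}^z\psi(s)\,ds,
\]
and, for $g\in\R^A$ and $y\in A$, the loss
\begin{equation}\label{loss}
\ell(g,y)\;=\;\log\sum_{a\in A}e^{g(a)-g(y)}\;+\;\frac1q\sum_{a\ne y}\varphi\bigl(g(a)-g(y)\bigr).
\end{equation}
The first term is the negative log pseudo-likelihood. The second makes confident errors
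expensive, and its slope stays bounded below until a prediction is confidently right. It causes
no bias, because $\psi(z)=e^z\psi(-z)$. This is the usual condition for a proper composite loss
with the logistic link \cite{rw}, and the interaction screening loss of \cite{vmlc} satisfies it
too. For $W\subset V_n\setminus\{v\}$ and $g\in\cH_r(W)$, let
\[
L(g)=\frac1n\sum_{i=1}^n\ell\bigl(g(x^{(i)},\cdot),y^{(i)}\bigr),\qquad
F(W)=\inf_{g\in\cH_r(W)}L(g).
\]
The function $L$ is convex, and the coefficients of $g$ are not constrained.

\begin{definition}\label{def:est}
Given $r$, $\alpha$ and $\gamma\in(0,\beta]$, let $\tau=\gamma^2/(144\mu)$. Start with
$W=\emptyset$. As long as some $T\subset V_n\setminus\{v\}$ with $|T|\le r-1$ satisfies
$F(W\cup T)<F(W)-\tau$, add the first such $T$ to $W$. When there is none, output
\[
\widehat\nei(v)\;=\;\bigl\{u\in W\colon F(W\setminus\{u\})>F(W)+\beta/4\bigr\}.
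\]
Each value of $F$ is computed with an additive error of at most $\tau/4$.
\end{definition}

We can now state the main result. Apart from the gap, it assumes nothing about the law of the
variables other than $X_v$.

\begin{theorem}\label{main}
Let $v$ be an interior $\kappa$-regular node with $|\nei(v)|\le d$ and $\alpha_n(v)\ge\alpha$,
where $1\le d\le m$ and $0<\alpha\le1$. Take $r=2$ and $\gamma=\beta/(256\,dq\kappa\mu)$. There
is an absolute constant $C$ such that, for $0<\delta<1$ and
\begin{equation}\label{nmain}
n\;\ge\;C\,\frac{d^2\kappa^2q^6\Lambda^9}{\alpha^4}\,\log\frac{mq\kappa}{\alpha\delta},
\end{equation}
we have $\widehat\nei(v)=\nei(v)$ with probability at least $1-\delta$. The estimator is computed
in time $m\,n^{O(1)}$, with an absolute exponent.
\end{theorem}

For binary pairwise fields $q=2$ and $\kappa=1$, so only $d$, $\alpha$, $m$ and $\delta$ remain
in \eqref{nmain}. Without regularity, the same search still needs no bound on the interactions.

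\begin{theorem}\label{general}
Let $v$ be an interior node of order $r$ with $|\nei(v)|\le d$ and $\alpha_n(v)\ge\alpha$, where
$0<\alpha\le1$. Take $\gamma=\beta/(4B)$, where $B=(D_0+1)!\,\log(16M/\beta)$ and
$D_0=q^r(d+1)^{r-1}$. There is a constant $C(d,q,r)$ such that, for $0<\delta<1$ and
\begin{equation}\label{ngeneral}
n\;\ge\;C(d,q,r)\Bigl(\frac{\Lambda^9}{\alpha^4}\log\frac m\delta+
\frac{\Lambda^{6r-2}}{\alpha^{2r}}\Bigr),
\end{equation}
we have $\widehat\nei(v)=\nei(v)$ with probability at least $1-\delta$. The estimator is computed
in time $m^{r-1}n^{O(1)}$, with an absolute exponent of $n$.
\end{theorem}

Applying the estimator at every observed node gives the graph.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] Let $V=V_n$, and suppose that every node satisfies the hypotheses of
Theorem~\ref{main} (respectively Theorem~\ref{general}), with $\delta/m$ in place of $\delta$.
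Then $G$ is recovered with probability at least $1-\delta$, in time $m^2n^{O(1)}$ (respectively
$m^rn^{O(1)}$).
\item[(b)] Let $V$ be countable and $\log|V_n|=o(n)$. Suppose that the degrees are bounded, that
every node has order $r$, and that the gaps of the interior nodes are bounded below by a positive
constant, uniformly in $n$. There are tuning parameters, depending only on $n$, $|V_n|$, $q$ and
$r$, for which eventually almost surely $\widehat\nei(v)=\nei(v)$ at all interior nodes of $V_n$
simultaneously.
\end{itemize}
\end{corollary}

\section*{Discussion}

For binary pairwise fields, the degree and the information gap determine the difficulty of
structure recovery up to polynomial factors, both with and without a restriction to polynomial
time. Neither positivity nor bounded width is needed. Compared with \cite{lc}, we require
interactions of bounded order. In return, the exhaustive search and the lower bound on the
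non-zero conditional probabilities disappear, and the observed set may have $e^{o(n)}$ nodes
instead of $o(\log n)$. Some restriction on the order is to be expected, since unrestricted
interactions include sparse parities with noise \cite{km}.

Two questions remain. First, the exponents in \eqref{nmain} do not match
Proposition~\ref{lower}. For small width, the bounds of \cite{vmlc,km,wsd} have a better
dependence on the weakest coupling. Second, our constant $C(d,q,r)$ is superexponential in $d$.
We do not know whether a polynomial bound holds for all pairwise fields on three or more
symbols. The obstacle is that an edge may then be visible through a weak contrast while its
strongest contrast stays hidden.

\section*{Appendix: proof of theoretical results}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We first prove Proposition~\ref{lower}. We then establish the auxiliary results and deduce the
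two theorems and the corollary.

\begin{proof}[Proof of Proposition~\ref{lower}]
Consider $K$ fields with distinct graphs, each at Kullback--Leibler divergence at most $\Delta$
from the uniform law. Fano's inequality gives $n\Delta+\log2\ge\frac12\log K$.

First, make one pair of uniform bits dependent, with mutual information $\alpha$, and leave the
other bits independent and uniform. This gives $K=\binom m2$ and $\Delta=\alpha$. Second, use
Example~\ref{ex:clique} with $2s\in\{d,d+1\}$. This gives $K=\binom m{2s}\ge(m/2s)^{2s}$ and
$\Delta=\log\bigl(4^s/\binom{2s}s\bigr)\le\log(d+2)$. The two bounds together prove the claim.
\end{proof}

The function $\psi$ is non-decreasing and bounded by $M$, and $\log\psi$ is $1$-Lipschitz. Hence
$\psi'\le\psi$ almost everywhere, and
\begin{equation}\label{psi1}
\psi(z)\;\le\;\int_0^\infty\psi(z-s)\,ds\;=\;\varphi(z)\;\le\;Me^z .
\end{equation}
Moreover,
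\begin{equation}\label{psi2}
\psi\le\tfrac12\ \text{ on }(-\infty,-\mu-1],\qquad \psi\ge1\ \text{ on }[-\mu,\infty),\qquad
\psi=M\ \text{ on }[\mu,\infty).
\end{equation}
Finally $\varphi(0)\le\mu+2$, so that $0\le F(W)\le L(0)\le3\mu$.

Part (b) of the next lemma is an instance of the central condition of \cite{vaneven}.

\begin{lemma}\label{lem:loss}
\begin{itemize}
\item[(a)] Let $g,g'\in\R^A$ and $0<\epsilon<1$. Suppose that, for all $a$ and $y$,
\[
g'(a)-g'(y)\le\max\{g(a)-g(y)+\epsilon,\ \log\epsilon\}.
\]
Then $\ell(g',y)\le\ell(g,y)+2M\epsilon$ for all $y$.
\item[(b)] Let $Y$ have law proportional to $e^{h(\cdot)}$, with $h\in\R^A$. For $y\neq a$ and
$z\in\R$, put $z_*=h(a)-h(y)$ and
\[
\Delta=\mathbf 1\{Y=y\}\bigl(\varphi(z)-\varphi(z_*)\bigr)+
\mathbf 1\{Y=a\}\bigl(\varphi(-z)-\varphi(-z_*)\bigr).
\]
Then $\E\,e^{-\Delta/(2M)}\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each value of $\varphi$ in \eqref{loss} increases by at most $M\epsilon$, by \eqref{psi1} and
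because $\varphi$ is increasing and $M$-Lipschitz. The sum $S\ge1$ inside the logarithm becomes
at most $e^\epsilon S+q\epsilon$. So the logarithm increases by at most
$(1+q)\epsilon\le M\epsilon$.

(b) Let $\eta=1/(2M)$. As $\P(Y=a)=e^{z_*}\P(Y=y)$, it suffices to show that
\[
f(z)=e^{-\eta(\varphi(z)-\varphi(z_*))}+e^{z_*-\eta(\varphi(-z)-\varphi(-z_*))}
\]
is maximal at $z_*$. Since $\psi(z)=e^z\psi(-z)$, the derivative $f'(z)$ has the sign of
$\chi(z_*)-\chi(z)$, where $\chi(z)=z-\eta(\varphi(z)-\varphi(-z))$. The function $\chi$ is
non-decreasing because $\psi\le M$, and the claim follows.
\end{proof}

The following lemma combines the classical determinant bound for threshold weights \cite{muroga}
with a decomposition into sign-compatible vectors \cite{rock}. Note that \eqref{scores} has at
most $q^r(|W|+1)^{r-1}$ coefficients $\theta_T(x_T,a)$.

\begin{lemma}\label{lem:weights}
Suppose that \eqref{scores} has $D$ coefficients, and let $0<\epsilon<1$. For every
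$g\in\cH_r(W)$ there is $g'\in\cH_r(W)$, with all coefficients bounded in absolute value by
$D!\log(1/\epsilon)$, such that $L(g')\le L(g)+2M\epsilon$ for every sample.
\end{lemma}

\begin{proof}
Let $\theta\in\R^D$ be a coefficient vector of $g$. The differences $g(x,a)-g(x,y)$ and the
coordinates of $\theta$ are linear forms in $\theta$ with coefficients in $\{0,\pm1\}$. Consider
the cone of vectors at which each of these forms either vanishes or has the same sign as at
$\theta$. This cone is polyhedral and pointed. By Cramer's rule, its extreme rays are spanned by
integer vectors with entries at most $(D-1)!$ in absolute value. By Carath\'eodory's theorem,
$\theta=\sum_jc_j\xi_j$ for at most $D$ such vectors $\xi_j$, with $c_j\ge0$. Let $g'$ have
coefficient vector
\[
\theta'=\sum_j\min\{c_j,\log(1/\epsilon)\}\,\xi_j .
\]
Let $f$ be one of the forms. If $f(\theta)\ge0$, then $f(\theta')\le f(\theta)$. If
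$f(\theta)<0$, then all $f(\xi_j)\le0$. In that case either $f(\theta')=f(\theta)$, or some
truncated term has $f(\xi_j)\le-1$ and so $f(\theta')\le\log\epsilon$. Now apply
Lemma~\ref{lem:loss}(a).
\end{proof}

Next we express the gap on the Hellinger scale. Write $X=X_{V_n\setminus\{v\}}$, and let
$p(a|X)$ be the conditional law of $X_v$. For $u\in\nei(v)$ put $Z=X_{V_n\setminus\{u,v\}}$ and
\begin{equation}\label{rho}
\rho_u(Z)\;=\;\sum_{a\in A}\Var\bigl(\sqrt{p(a|X)}\,\big|\,Z\bigr)
\;=\;1-\sum_{a\in A}\E\bigl[\sqrt{p(a|X)}\,\big|\,Z\bigr]^2\;\in\;[0,1].
\end{equation}

\begin{lemma}\label{lem:gap}
If $I(X_v;X_u|Z)\ge\alpha$, then $\E\rho_u(Z)>\beta$.
\end{lemma}

\begin{proof}
We use the inequality $s\log s-s+1\le(2+\log K)(\sqrt s-1)^2$ for $K\ge1$ and $0\le s\le K$; see
\cite{bm}. It can be checked by taking $K=\max\{s,1\}$ and differentiating twice in $\sqrt s$.

Fix $a$ and condition on $Z$. Put $f=\sqrt{p(a|X)}$, $\bar p=\E f^2$ and
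$\sigma=\Var f\le\bar p$, and assume $\sigma>0$, since the other terms contribute nothing. We
have $\E(f-\sqrt{\bar p})^2=2\sqrt{\bar p}\,(\sqrt{\bar p}-\E f)\le2\sigma$. Taking
$s=f^2/\bar p$ and $K=1/\bar p$ gives
\[
\E\bigl[f^2\log(f^2/\bar p)\bigr]\;\le\;2\sigma\bigl(2+\log(1/\sigma)\bigr).
\]
Sum over $a$ and average over $Z$. With $\rho=\E\rho_u(Z)$, Jensen's inequality yields
$\alpha\le2\rho(2+\log(q/\rho))$. The right side increases on $(0,1]$, and at $\rho=\beta$ it is
at most $10\beta\Lambda<\alpha$.
\end{proof}

We now prove a deviation bound that is uniform over unbounded coefficients. For a score $g$,
write $z_g(i,a)=g(x^{(i)},a)-g(x^{(i)},y^{(i)})$. Part (c) is the key statement. It says that a
fit which omits a neighbor must often be confidently wrong, or fail to rule out a symbol that
the true law disfavors on the scale of the omitted interaction.

\begin{proposition}\label{prop:dev}
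Let $X$ have any law, and let $X_v$ have conditional law $p_h$, where $h\in\cH_r(N)$ and
$N\subset V_n\setminus\{v\}$. Assume that $\E\rho_u(Z)\ge\beta$ for all $u\in N$. Let $k\ge1$ and
$D=q^r(k+1)^{r-1}$. There is an absolute constant $C_0\geq 1$ such that, if
\begin{equation}\label{ncond}
n\;\ge\;C_0\,\frac{qM}\beta\Bigl(k\log m+D\log(nM)+\log\frac1\delta\Bigr),
\end{equation}
then with probability at least $1-\delta$ the following hold for all $W\subset V_n\setminus\{v\}$
with $|W|\le k$ and all $g\in\cH_r(W)$.
\begin{itemize}
\item[(a)] $L(g)\ge L(h)-\beta/8$.
\item[(b)] If $N\not\subset W$, then $L(g)\ge L(h)+3\beta/8$.
\item[(c)] Let $r=2$ and $u\in N\setminus W$, and let $t_u$ be the smallest positive contrast of
the term $\theta_u$ of $h$. Then for at least $n\beta/16$ indices $i$ there is $a\in A$ such that
\begin{equation}\label{witness}
z_g(i,a)\ge\mu,\qquad\text{or}\qquad z_g(i,a)\ge-\mu\ \text{ and }\ z_h(i,a)\le-t_u/2 .
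\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Fix $u\in N$. When $r=2$, the number $t_u$ exists because $p_h$ depends on $x_u$. Let $Z^{(i)}$
be $x^{(i)}$ with the coordinate $u$ removed, and let $\rho_i=\rho_u(Z^{(i)})$. By Chernoff's
bound,
\begin{equation}\label{sumrho}
\textstyle\sum_i\rho_i\ge n\beta/2
\end{equation}
except with probability $e^{-n\beta/8}$. Condition on values $Z^{(1)},\dots,Z^{(n)}$ satisfying
\eqref{sumrho}. The pairs $(x_u^{(i)},y^{(i)})$ remain independent. Consider the scores
$g\in\cH_r(W)$ with $|W|\le k$ and $u\notin W$. For these, the vectors $g_i=g(x^{(i)},\cdot)$ are
fixed by the conditioning.

\emph{Step 1: finitely many patterns.} Let $J=\lceil48qM/\beta\rceil\le M^2$ and
$\Gamma=\{j/J\colon j\in\mathbb Z,\ |j|\le J^2\}$. This grid contains $0$ and $\pm\mu$. The
\emph{pattern} of $g$ is the list of the signs of $g_i(a)-g_i(y)-s$, for $i\le n$, $a,y\in A$ and
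$s\in\Gamma$. A family of $H$ affine functions on $\R^D$ has at most $(2H+1)^D$ sign vectors, and
there are at most $m^k$ sets $W$. So there are at most $m^k(nM)^{O(D)}$ patterns.

Sort the entries of $g_i$, and replace each difference between consecutive entries by the largest
element of $\Gamma$ not exceeding it. This defines a vector $\tilde g_i$, up to an additive
constant, that depends only on the pattern. A non-negative difference $g_i(a)-g_i(y)$ does not
increase. A negative one either increases by at most $q/J$ or ends at most
$-J\le\log(q/J)$. By Lemma~\ref{lem:loss}(a),
\begin{equation}\label{round}
\ell(\tilde g_i,y)\le\ell(g_i,y)+\beta/24\qquad\text{for all }y.
\end{equation}

\emph{Step 2: the loss of one pattern.} Let $\tilde p_i$ be the law proportional to
$e^{\tilde g_i}$, and put $\Delta_i=\log\bigl(p_h(y^{(i)}|x^{(i)})/\tilde p_i(y^{(i)})\bigr)$.
Then
\[
\ell(\tilde g_i,y^{(i)})-\ell\bigl(h(x^{(i)},\cdot),y^{(i)}\bigr)
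=\Delta_i+\frac1q\sum_{\{y,a\}}\Delta_i^{ya}.
\]
Here the sum is over unordered pairs of distinct symbols, and $\Delta_i^{ya}$ is the variable of
Lemma~\ref{lem:loss}(b) with $z=\tilde g_i(a)-\tilde g_i(y)$. By the Cauchy--Schwarz inequality
and \eqref{rho},
\[
\E\bigl[e^{-\Delta_i/2}\,\big|\,Z^{(i)}\bigr]
=\sum_a\sqrt{\tilde p_i(a)}\;\E\bigl[\sqrt{p_h(a|x^{(i)})}\,\big|\,Z^{(i)}\bigr]
\le\sqrt{1-\rho_i}\le e^{-\rho_i/2}.
\]
By Markov's inequality, $\sum_i\Delta_i\ge\sum_i\rho_i-n\beta/24$ except with probability
$e^{-n\beta/48}$. Likewise, Lemma~\ref{lem:loss}(b), applied conditionally on the $x^{(i)}$,
gives $\sum_i\Delta_i^{ya}\ge-n\beta/(12q)$ except with probability $e^{-n\beta/(24qM)}$. When
all these bounds hold, \eqref{round} shows that every $g$ with this pattern satisfies
\begin{equation}\label{lossbound}
L(g)\;\ge\;L(h)+\frac1n\sum_i\rho_i-\frac\beta8 .
\end{equation}
Together with \eqref{sumrho}, this is the inequality in (b).

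\emph{Step 3: the indices in (c).} Let $r=2$, and fix a pattern and an index $i$. Let $\pi(b,y)$
be the conditional law of $(x_u^{(i)},y^{(i)})$. Abbreviate by $h(b,y)$ the value of $h$ when the
other coordinates are $Z^{(i)}$. Let $E$ be the set of pairs $(b,y)$ for which \eqref{witness}
holds for some $a$. It depends on $g$ only through the pattern. We claim that
$\pi(E)\ge\rho_i/4$.

Take $(b,y)$ and $(b',y')$ outside $E$. The first alternative in \eqref{witness} fails for both,
so $|g_i(y)-g_i(y')|<\mu$. The second also fails, so
\[
h(b,y)-h(b,y')<t_u/2\qquad\text{and}\qquad h(b',y')-h(b',y)<t_u/2 .
\]
The sum of the two left sides is a contrast of $\theta_u$. It is smaller than $t_u$, and hence it
is not positive. Therefore
\[
\pi(b,y)\,\pi(b',y')\;\le\;\pi(b,y')\,\pi(b',y).
\]
Both sides are probability distributions of $(b,y,b',y')$, and the left one can exceed the right
one only if $(b,y)\in E$ or $(b',y')\in E$. So their total variation distance is at most
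$2\pi(E)$. Their marginals in $(b,y)$ are $\pi$ and the product of the two marginals of $\pi$.
Let $\bar p$ be the marginal of $y$. With expectations conditional on $Z^{(i)}$, we obtain
\[
\rho_i\le\sum_y\E\Bigl(\sqrt{p_h(y|x^{(i)})}-\sqrt{\bar p(y)}\Bigr)^2
\le\sum_y\E\bigl|p_h(y|x^{(i)})-\bar p(y)\bigr|\le4\pi(E),
\]
as claimed. By \eqref{sumrho}, the expected number of indices satisfying \eqref{witness} is at
least $n\beta/8$. By Chernoff's bound, their number is at least $n\beta/16$ except with
probability $e^{-n\beta/64}$.

\emph{Step 4: conclusion.} For (a), repeat Steps 1 and 2 for all $W$ with $|W|\le k$,
conditioning on the whole of $x^{(1)},\dots,x^{(n)}$. This gives \eqref{lossbound} with
$\rho_i=0$. A union bound over this case, the nodes $u\in N$, the patterns and the pairs of
symbols bounds the total failure probability by
\[
m^{k+1}(nM)^{O(D)}(q^2+3)\,e^{-n\beta/(24qM)} .
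\]
This is at most $\delta$ under \eqref{ncond}.
\end{proof}

Denote by $L'(g;\xi)$ the derivative of $L$ at $g$ in the direction $\xi$. The next lemma adapts
the analysis of fully corrective greedy steps in \cite{ssz} to an infimum that need not be
attained.

\begin{lemma}\label{lem:step}
Let $h=\sum_T\theta_T\in\cH_r(N)$ and $S=\sum_{T\not\subset W}\|\theta_T\|_\infty>0$. Suppose
that $L'(g;g-h)\ge\gamma S$ for every $g\in\cH_r(W)$ with $L(g)\le3\mu$. Then
$F(W\cup T)\le F(W)-2\tau$ for some $T\subset N$ with $|T|\le r-1$.
\end{lemma}

\begin{proof}
Fix a Euclidean norm on $\cH_r(W)$. For $\lambda>0$, let $g_\lambda$ minimize
$L(g)+\lambda\|g\|^2$ on this space. Then $L(g_\lambda)\le L(0)\le3\mu$, and
$L(g_\lambda)\to F(W)$ as $\lambda\to0$. With $h_W=\sum_{T\subset W}\theta_T$, stationarity gives
\[
L'(g_\lambda;g_\lambda-h_W)=2\lambda\langle g_\lambda,h_W-g_\lambda\rangle
\le\lambda\|h_W\|^2/2=o(1).
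\]
Hence $\sum_{T\not\subset W}L'(g_\lambda;\theta_T)\le-\gamma S+o(1)$. So for some $T$, the
direction $\xi=\theta_T/\|\theta_T\|_\infty$ has $L'(g_\lambda;\xi)\le-\gamma+o(1)$.

We bound the second derivative of $s\mapsto L(g_\lambda+s\xi)$ almost everywhere on $[0,1/2]$.
The logarithmic term of \eqref{loss} contributes a variance of $\xi$, which is at most $1$. Each
argument $z$ of $\varphi$ moves at speed at most $2$, and so contributes at most
$4e\psi(z)\le4e\varphi(z)$. The total is at most $1+4eL(g_\lambda)\le36\mu$. Taking
$s=\gamma/(36\mu)$ gives
\[
F(W\cup T)\le L(g_\lambda)-\frac{\gamma^2}{72\mu}+o(1)=L(g_\lambda)-2\tau+o(1).
\]
There are finitely many sets $T$, so we may let $\lambda\to0$ along a sequence with $T$ fixed.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{general}]
Let $N=\nei(v)$. Only the forward phase and the final count differ between the two theorems.

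\emph{Reduction to finite coefficients.} Take $h_j$ as in Definition~\ref{def:order}. Keep the law
of $X$, and replace the conditional law of $X_v$ by $p_{h_j}$. The resulting laws converge to the
law of $X_{V_n}$. Since the sample space is finite, the probabilities of the event
$\widehat\nei(v)=N$ converge too. By Lemma~\ref{lem:gap} and continuity, $\E\rho_u(Z)\ge\beta$
for all $u\in N$ when $j$ is large. It therefore suffices to bound the failure probability by
$\delta$ in the setting of Proposition~\ref{prop:dev}, with $h=h_j$.

Each accepted step lowers $F$ by more than $\tau/2$, allowing for the errors of computation. So
the search always has $|W|\le k:=\lceil6r\mu/\tau\rceil$. We check \eqref{ncond} for this $k$
below. Until then we work on the event where the conclusions of Proposition~\ref{prop:dev} hold.

\emph{Forward phase for Theorem~\ref{main}.} Suppose that $N\not\subset W$. Choose
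$u\in N\setminus W$ with the largest value $\Theta=\|\theta_u\|_\infty$. In the notation of
Lemma~\ref{lem:step}, $0<S\le d\Theta$. Let $g\in\cH_2(W)$ satisfy $L(g)\le3\mu$, and write
\begin{equation}\label{bregman}
L'(g;g-h)=\bigl[L(g)-L(h)\bigr]+R,\qquad R=L(h)-L(g)-L'(g;h-g).
\end{equation}
The bracket is at least $3\beta/8$ by Proposition~\ref{prop:dev}(b). By convexity, every term of
\eqref{loss}, for every observation, contributes a non-negative amount to $R$. If
$\Theta\le8\kappa\mu$, this already gives $L'(g;g-h)\ge3\beta/8\ge\gamma d\Theta$.

Suppose that $\Theta>8\kappa\mu$. Regularity gives $t_u\ge\Theta/\kappa>8\mu$. By \eqref{psi1}
and \eqref{psi2}, an observation satisfying the first alternative in \eqref{witness} has loss at
least $M/q$. So there are at most $3\mu qn/M\le n\beta/32$ such observations. By
Proposition~\ref{prop:dev}(c), at least $n\beta/32$ observations satisfy the second alternative.
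By \eqref{psi2}, each of them contributes to $nR$ at least
\[
\frac1q\int_{z_h(i,a)}^{z_g(i,a)}\bigl[\psi(z_g(i,a))-\psi(s)\bigr]ds
\;\ge\;\frac1{2q}\Bigl(\frac{t_u}2-\mu-1\Bigr)\;\ge\;\frac{t_u}{8q}.
\]
Thus $R\ge\beta\Theta/(256q\kappa)\ge\gamma d\Theta$.

In both cases $L'(g;g-h)\ge\gamma S$. By Lemma~\ref{lem:step}, some step lowers $F$ by at least
$2\tau$, and its computed decrease exceeds $\tau$. So the search cannot stop before $N\subset W$.

\emph{Forward phase for Theorem~\ref{general}.} Apply Lemma~\ref{lem:weights} to $h$ with
$\epsilon=\beta/(16M)$. We obtain $h'=\sum_T\theta'_T\in\cH_r(N)$ with
$\sum_T\|\theta'_T\|_\infty\le B$ and $L(h')\le L(h)+\beta/8$. If $N\not\subset W$, then
convexity and Proposition~\ref{prop:dev}(b) give, for all $g\in\cH_r(W)$,
\[
L'(g;g-h')\;\ge\;L(g)-L(h')\;\ge\;\beta/4\;=\;\gamma B .
\]
In particular $h'\notin\cH_r(W)$, so Lemma~\ref{lem:step} applies to $h'$. Again the search
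cannot stop before $N\subset W$.

\emph{Backward phase.} Now $N\subset W$, so $F(W)\le L(h)$. For $u\in N$,
Proposition~\ref{prop:dev}(b) gives $F(W\setminus\{u\})\ge F(W)+3\beta/8$. For
$u\in W\setminus N$, Proposition~\ref{prop:dev}(a) gives
$F(W\setminus\{u\})\le L(h)\le F(W)+\beta/8$. The computed differences are in error by at most
$\tau/2<\beta/8$. Hence $\widehat\nei(v)=N$.

\emph{Sample size.} By \eqref{constants}, $qM/\beta=O(q^2\Lambda^3/\alpha^2)$ and
$k=O(r\mu^2/\gamma^2)$. In Theorem~\ref{main} this gives
$k=O(d^2q^2\kappa^2\Lambda^6/\alpha^2)$ and $D=O(q^2k)$. In Theorem~\ref{general} it gives
$k=O(\Lambda^6/\alpha^2)$ and $D=O(k^{r-1})$, with constants depending on $d$, $q$ and $r$. Recall
that $n\ge2K\log(2K)$ implies $n\ge K\log n$ for $K\ge1$. So \eqref{nmain} and \eqref{ngeneral}
each imply \eqref{ncond} when their constants are large enough.

\emph{Running time.} The search evaluates $F$ at most $O(km^{r-1})$ times, always on sets with
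at most $k$ nodes. Indeed, it accepts fewer than $6\mu/\tau$ steps, and $6\mu/\tau\ge r-1$ for
both choices of $\gamma$. By Lemma~\ref{lem:weights}, restricting the coefficients to a box of
radius $D!\log(16M/\tau)$ changes $F$ by at most $\tau/8$. The ellipsoid method \cite{gls}
minimizes the convex function $L$ on this box to accuracy $\tau/8$, in time polynomial in $n$,
$D$, $q$, $\mu$ and $\log(1/\tau)$. By \eqref{ncond}, these quantities and $k$ are all $O(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) is a union bound over the nodes. For (b), let $j_n$ be the largest integer $j\le n$ for
which \eqref{ngeneral} holds with $d=j$, $\alpha=1/j$ and $\delta=1/(n^2|V_n|)$, and let $j_n=1$
if there is none. Tune the estimator as in Theorem~\ref{general} with these values. Since
$\log|V_n|=o(n)$, we have $j_n\to\infty$. So for large $n$ the theorem applies at every interior
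node, and the probability of any error is at most $n^{-2}$. The Borel--Cantelli lemma completes
the proof.
\end{proof}

\end{document}
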